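# On Bilevel Monotone Inclusions Without Lipschitz Continuity: Failure of the Self-Adaptive Step Size and a Sharp Repair

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ofem, Abuchu, Nabwey, Ugwunnadi and Narain solve a strongly monotone variational inequality over the zeros of $D+E$ by a projection and contraction method and by a relaxed Tseng method. Both use upper-level steps $\alpha_k$ and a self-adaptive step size with summable increments $q_k$, and both assume that $D$ is Lipschitz. For nonincreasing $\alpha_k$, we ask how large $q_k$ must be when the monotone operator $D$ is only uniformly continuous. With the original step size no choice works: for every non-Lipschitz modulus of continuity, each method fails on a problem in $\mathbb R^5$. Moving $q_k$ outside the minimum in the step size repairs both methods, and we find the exact condition on $(\alpha_k,q_k)$ for strong convergence on all such problems. For power laws, it is $\alpha_k^2=o(q_k)$ for the projection and contraction method and for Tseng's method with convergent relaxations. It is $\alpha_k^{3/2}=o(q_k)$ when the relaxations may vary freely in an interval.

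**Keywords:** monotone inclusion; bilevel variational inequality; self-adaptive step size; uniform continuity; strong convergence; counterexample

**MSC:** 47H05; 47J20; 47J25; 65K15

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, let $D:\mathcal H\to\mathcal H$ be monotone, and let $E:\mathcal H\to2^{\mathcal H}$ be maximal monotone. The monotone inclusion problem asks for a point of $S=(D+E)^{-1}(0)$. A strongly monotone Lipschitz operator $\mathcal F$ selects one such point through the bilevel problem

$$\text{find }p^\star\in S\text{ such that }\langle\mathcal Fp^\star,q-p^\star\rangle\ge0\quad\forall q\in S.\tag{1}$$

Two standard methods for the inclusion are Tseng's splitting [2] and the projection and contraction method of Zhang and Wang [3]. Ofem et al. [1] combined each with inertia and Yamada's hybrid steepest descent step $I-\alpha_k\varrho\mathcal F$ [4]. They proved strong convergence to $p^\star$ for Lipschitz $D$. Their step size, of a type also used in [5,6], is

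$$\lambda_{k+1}=\min\{\Lambda_k,\ \lambda_k+q_k\},\tag{2}$$

where $\Lambda_k$ is a multiple of the latest inverse difference quotient of $D$ and $\sum q_k<\infty$.

The increments $q_k$ play no role in their convergence proof and may be zero. However, the algorithms can be run without Lipschitz continuity. Then $\lambda_k$ may fall below $\alpha_k$, so that the upper level overpowers the lower one, and only $q_k$ can restore the balance. This leads to the question of this article.

*How large must $q_k$ be, relative to $\alpha_k$, for the two algorithms to solve (1) whenever $D$ is uniformly continuous?*

We show that no summable increments suffice for (2), even when $D$ misses Lipschitz continuity by an arbitrarily small margin. We then answer the question exactly for the rule

$$\lambda_{k+1}=\min\{\Lambda_k,\ \lambda_k\}+q_k,\tag{3}$$

which has the same cost. Our theorems cover all nonincreasing $\{\alpha_k\}$. For $\alpha_k\asymp k^{-\mu}$ and $q_k\asymp k^{-\nu}$ with $0<\mu\le1<\nu$, they read as follows.

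| Rule | Method | Convergence for all uniformly continuous monotone $D$ |
|---|---|---|
| (2) | either method | never |
| (3) | projection and contraction; Tseng with convergent relaxations | if and only if $\nu<2\mu$ |
| (3) | Tseng with arbitrary relaxations in $[a,b]$, $a<b$ | if and only if $\nu<3\mu/2$ |

Earlier work avoids the Lipschitz condition in other ways. Line searches handle uniformly continuous operators at the cost of an inner loop [2,7]. Iterative regularization [8] uses prescribed steps, which vanish even on Lipschitz problems. The adaptive methods in [9,10] need no line search but assume local Lipschitz continuity. For single-level problems, Zhang [11] obtains rates for Hölder operators with steps that depend on the Hölder data, and Sun, Zhang and Zhao [12] study an anchored extragradient method without local Lipschitz continuity. Rule (3) needs neither a line search nor knowledge of the modulus, and it stays bounded away from zero when $D$ is Lipschitz. We know of no earlier necessary and sufficient condition linking $q_k$ to $\alpha_k$.

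Section 2 collects the tools. Section 3 proves the convergence theorem and the two divergence theorems. Section 4 gives applications, and Section 5 concludes.

## 2. Preliminaries

We identify $\mathbb C$ with the Euclidean plane and write

$$\alpha[k,n)=\sum_{j=k}^{n-1}\alpha_j,\qquad q[k,n)=\sum_{j=k}^{n-1}q_j.$$

**Definition 1.** A *non-Lipschitz modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega(h)/h\to\infty$ as $h\downarrow0$. An operator $D$ *has modulus* $\omega$ if, for some $C$, we have $\|Dx-Dy\|\le C\omega(\|x-y\|)$ whenever $\|x-y\|\le1$.

Such an $\omega$ is subadditive, and $\omega(h)/h$ is nonincreasing. For example, an operator with modulus $h\log(e/h)$, $h\le 1$, is locally Hölder of every exponent below one.

**Lemma 1** ([13]). *If $D:\mathcal H\to\mathcal H$ is uniformly continuous, then for each $\varepsilon>0$ there is $L_\varepsilon$ such that $\|Dx-Dy\|\le\varepsilon+L_\varepsilon\|x-y\|$ for all $x,y$.*

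**Lemma 2** ([14]). *The sum of a maximal monotone operator and a continuous monotone operator defined on all of $\mathcal H$ is maximal monotone. The graph of a maximal monotone operator is sequentially weak–strong closed. A maximal monotone operator that is strongly monotone has exactly one zero.*

The next lemma is a standard interpolation device; see [15].

**Lemma 3.** *Let $T\subset\mathcal H$, and let $B:T\to\mathcal H$ satisfy*

$$\|Bp-Bp'\|^2\le L\langle Bp-Bp',p-p'\rangle\quad\forall p,p'\in T.\tag{4}$$

*Then $B$ extends to a monotone $L$-Lipschitz operator on $\mathcal H$.*

**Proof.** By (4), $I-\frac2LB$ is nonexpansive on $T$. Kirszbraun's theorem gives a nonexpansive extension $N$, and we take $\frac L2(I-N)$. □

We also compare an inexact step with an exact resolvent step, in the spirit of Kobayashi [16].

**Lemma 4.** *Let $A$ be maximal monotone with a zero, and put $Z_\varepsilon=\{y:\|e\|\le\varepsilon\text{ for some }e\in Ay\}$. If $z=w-\mu\xi$ with $\xi\in Av$ and $\mu\ge0$, then*

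$$\operatorname{dist}(z,Z_\varepsilon)^2\le\operatorname{dist}(w,Z_\varepsilon)^2+\|z-v\|^2.$$

**Proof.** We may assume $\mu>0$. Let $e\in Ay$ with $\|e\|\le\varepsilon$. Put $y'=(I+\mu A)^{-1}y$ and $e'=(y-y')/\mu\in Ay'$. Monotonicity gives $\langle e-e',e'\rangle\ge0$, so $y'\in Z_\varepsilon$. Since $w-y=z-y'+\mu(\xi-e')$,

$$\|w-y\|^2=\|z-y'\|^2+2\mu\langle\xi-e',v-y'\rangle+\|z-v+\mu(\xi-e')\|^2-\|z-v\|^2.$$

The two middle terms are nonnegative. Take the infimum over $y$. □

## 3. Main Results

**Assumption 1.**

- $(A_1)$ $D$ is monotone and uniformly continuous, and $E$ is maximal monotone.
- $(A_2)$ $S=A^{-1}(0)\neq\emptyset$, where $A=D+E$.
- $(A_3)$ $\mathcal F$ is $\eta$-strongly monotone and $L_1$-Lipschitz, and $\varrho>0$.
- $(A_4)$ $\{\alpha_k\}\subset(0,1)$ is nonincreasing, $\alpha_k\to0$, $\sum\alpha_k=\infty$, and $0<\epsilon_k=o(\alpha_k)$.
- $(A_5)$ $s\in(0,1)$, $c_1\in(0,2)$, and $\{\vartheta_k\}\subset[a,b]\subset(0,1]$. The sequences $s_k,t_k,q_k$ are nonnegative, with $s_k\to0$, $t_k\to0$ and $\sum q_k<\infty$.

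Under these assumptions (1) has a unique solution $p^\star$.

**Algorithms 1 and 2** ([1]). Choose $p_0,p_1\in\mathcal H$ and $\lambda_1>0$. For $k\geq1$:

**Step 1.** Choose $\phi_k\ge0$ with $\phi_k\|p_k-p_{k-1}\|\le\epsilon_k$, and put $w_k=p_k+\phi_k(p_k-p_{k-1})$.

**Step 2.** Compute

$$v_k=(I+\lambda_kE)^{-1}(w_k-\lambda_kDw_k),\qquad d_k=w_k-v_k,\qquad r_k=d_k-\lambda_k(Dw_k-Dv_k).$$

**Step 3.** Put $z_k=w_k-m_kr_k$, where

- in Algorithm 1 (projection and contraction), $m_k=(c_1+t_k)\langle d_k,r_k\rangle/\|r_k\|^2$, with $m_k=0$ if $r_k=0$;
- in Algorithm 2 (Tseng), $m_k=\vartheta_k$.

**Step 4.** Put $p_{k+1}=z_k-\alpha_k\varrho\mathcal Fz_k$. Update $\lambda_k$ by (2) or (3), where

$$\Lambda_k=\frac{(s+s_k)\|d_k\|}{\|Dw_k-Dv_k\|},\qquad\Lambda_k=\infty\ \text{ if }Dw_k=Dv_k.$$

Note that $r_k\in\lambda_kAv_k$.

**Definition 2.** For $\gamma\in\{1,\frac12\}$, condition $(R_\gamma)$ holds if, for every $\sigma>0$,

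$$\lim_{k\to\infty}\ \inf\left\{\frac{q[k,n)}{\alpha_n^\gamma}:\ \alpha[k,n)\ge\sigma\right\}=\infty.$$

Thus a step size that restarts from zero must overtake $\alpha_n^\gamma$ before the upper level has acted for a fixed total time.

**Remark 1.** Clearly $(R_{1/2})$ implies $(R_1)$. Condition $(R_\gamma)$ holds if $q_k/\alpha_k^{1+\gamma}\to\infty$, because $\alpha_j^{1+\gamma}\ge\alpha_n^\gamma\alpha_j$ for $j<n$.

If $\alpha_k\asymp k^{-\mu}$ and $q_k\asymp k^{-\nu}$, the least $n$ with $\alpha[k,n)\geq\sigma$ satisfies $n-k\asymp k^\mu$. Hence $(R_\gamma)$ is equivalent to $\nu<(1+\gamma)\mu$. The choice $\mu=1$, $\nu=1.1$ in the experiments of [1] satisfies both conditions.

### 3.1. Strong Convergence

In this subsection Assumption 1 holds and rule (3) is used. We absorb $\varrho$ into $\mathcal F$ and put $g(x)=\langle\mathcal Fp^\star,p^\star-x\rangle$, so that $g\le0$ on $S$. Part (ii) of the next lemma goes back to Browder [17].

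**Lemma 5.**

(i) *For all $R,\delta>0$ there is $\varepsilon>0$ such that $g(y)\le\delta$ whenever $y\in Z_\varepsilon$ and $\|y\|\le R$.*

(ii) *The zero $y_t$ of $A+t\mathcal F$ tends to $p^\star$ as $t\downarrow0$.*

**Proof.** If (i) failed, Lemma 2 would give a weak cluster point in $S$ with $g\ge\delta$, which is impossible. For (ii), monotonicity gives $\langle\mathcal Fy_t,y_t-p^\star\rangle\le0$, and hence $\eta\|y_t-p^\star\|^2\le g(y_t)$. So $y_t$ is bounded and lies in $Z_{Ct}$ for a constant $C$. Now apply (i). □

Fix $s'\in(s,1)$. Call $k$ *regular* if $\|r_k-d_k\|\le s'\|d_k\|$, and *irregular* otherwise.

**Lemma 6.**

(i) *The sequence $\lambda_k$ converges to some $\lambda\geq0$. The sum of $\lambda_k+\|d_k\|+\|z_k-w_k\|$ over irregular $k$ is finite.*

(ii) *There is $\kappa>0$ such that, for all large regular $k$, we have $m_k\ge0$, $\|z_k-v_k\|\le3\|d_k\|$, and*

$$\|z_k-y\|^2\le\|w_k-y\|^2-2m_k\langle r_k,v_k-y\rangle-2\kappa\|d_k\|^2\quad\forall y\in\mathcal H.\tag{5}$$

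(iii) *The sequences $\{w_k\}$, $\{v_k\}$ and $\{z_k\}$ are bounded.*

**Proof.** (i) The numbers $\lambda_k+q_k-\lambda_{k+1}$ are nonnegative and summable, so $\lambda_k$ converges. For large irregular $k$,

$$\Lambda_k\le(s+s_k)\lambda_k/s'\le\theta\lambda_k$$

with a fixed $\theta<1$. Hence $(1-\theta)\lambda_k\le\lambda_k+q_k-\lambda_{k+1}$, and $\lambda_k$ is summable over irregular $k$.

For such $k$, Lemma 1 gives $\Delta_k\le1+L\lambda_k\Delta_k/s'$ for a constant $L$, where $\Delta_k=\|Dw_k-Dv_k\|$. Thus $\Delta_k\le2$ eventually, and $\|d_k\|,\|r_k\|=O(\lambda_k)$. Finally, $\|z_k-w_k\|\le2\max\{\|d_k\|,\|r_k\|\}$ for large $k$.

(ii) Expanding the square,

$$\|z_k-y\|^2=\|w_k-y\|^2-2m_k\langle r_k,v_k-y\rangle-\big(2m_k\langle r_k,d_k\rangle-m_k^2\|r_k\|^2\big).$$

Regularity gives $\langle r_k,d_k\rangle\ge(1-s')\|d_k\|^2$ and $\|r_k\|\le2\|d_k\|$. In Algorithm 1, with $c=c_1+t_k$, the last bracket is therefore at least $\frac14c(2-c)(1-s')^2\|d_k\|^2$. In Algorithm 2 it is at least

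$$\vartheta_k\big(\|d_k\|^2-\|r_k-d_k\|^2\big)\ge a(1-s'^2)\|d_k\|^2.$$

In both cases $m_k\geq0$ and $\|z_k-w_k\|\le2\|d_k\|$.

(iii) We have $\langle r_k,v_k-p^\star\rangle\ge0$. By (i) and (ii), $\|z_k-p^\star\|\le\|w_k-p^\star\|+\iota_k$ with $\iota_k\geq0$ summable. For large $k$, the map $I-\alpha_k\mathcal F$ is $(1-\eta\alpha_k/2)$-Lipschitz and $\epsilon_{k+1}\le\alpha_k$. Thus

$$\|w_{k+1}-p^\star\|\le(1-\eta\alpha_k/2)\|w_k-p^\star\|+\alpha_k(\|\mathcal Fp^\star\|+1)+\iota_k.$$

So $w_k$ and $z_k$ are bounded. Then $d_k$ is bounded by (i) and (5). □

Below, $\nu_k$ denotes a nonnegative sequence that is the sum of a summable sequence and an $o(\alpha_k)$ sequence.

**Lemma 7.** *Put $V_k=\|w_k-p^\star\|^2$ and $U_k=\operatorname{dist}(w_k,Z_\varepsilon)^2$. For some constant $C$,*

$$V_{k+1}\le V_k-\kappa\|d_k\|^2-2\eta\alpha_kV_{k+1}+2\alpha_kg(v_k)+\nu_k,\tag{6}$$

$$U_{k+1}\le U_k+9\|d_k\|^2+C\alpha_k+\nu_k.\tag{7}$$

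**Proof.** We have $w_{k+1}=z_k-\alpha_k\mathcal Fz_k+o(\alpha_k)$. Boundedness and strong monotonicity give

$$V_{k+1}\le\|z_k-p^\star\|^2-2\eta\alpha_kV_{k+1}+2\alpha_kg(z_k)+o(\alpha_k).$$

For large regular $k$, (6) follows from (5) and the estimate

$$2\alpha_k|g(z_k)-g(v_k)|\le6\alpha_k\|\mathcal Fp^\star\|\|d_k\|\le\kappa\|d_k\|^2+O(\alpha_k^2).$$

For the same $k$, (7) follows from Lemma 4 and $\|w_{k+1}-z_k\|=O(\alpha_k)$. Irregular indices contribute only summable errors, by Lemma 6(i). □

**Theorem 1.** *Let Assumption 1 hold, and use rule (3).*

(i) *Under $(R_1)$, Algorithm 1 converges strongly to $p^\star$. So does Algorithm 2 if $\{\vartheta_k\}$ converges.*

(ii) *Under $(R_{1/2})$, Algorithm 2 converges strongly to $p^\star$ for every $\{\vartheta_k\}\subset[a,b]$.*

**Proof.** We adapt the familiar subsequence argument of Maingé [18], using blocks of iterations in place of single iterations. Since $\|p_k-w_k\|\to0$, it suffices to show $V_k\to0$.

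Suppose that $\ell=\limsup V_k>0$. Put $\delta=\eta\ell/8$ and $R=\sup\|v_k\|$. Take $\varepsilon$ from Lemma 5(i) for $R+1$ and $\delta$. Fix a small $\tau>0$; constants $C$ will not depend on $\tau$.

Let $n\to\infty$ along a subsequence with $V_n\to\ell$, and let $k$ be the largest index with $\alpha[k,n)\ge\tau$. Then $k\to\infty$, $\alpha[k,n)\to\tau$, and $\sum_{j=k}^{n-1}\nu_j\to0$. All $o(1)$ terms refer to this limit.

**Claim 1.** *If $\tau$ is small, then*

$$\sum_{j=k}^{n-1}\|d_j\|^2\le C\tau+o(1),\qquad\sum_{j=k}^{n-1}\alpha_jg(v_j)\ge4\delta\tau-o(1).$$

Since $V_n-V_k\ge-o(1)$, summing (6) over $[k,n)$ gives the first bound. Summing over $[j,n)$ gives $V_j\ge\ell-C\tau-o(1)\ge\ell/2$ for $k\le j\le n$. Inserting this in the sum over $[k,n)$ gives the second bound.

Let $l$ be the first index in $[k,n)$ with $\|r_l\|\le\varepsilon\lambda_l$. Put $l=n$ if there is none.

**Claim 2.** *If $\tau$ is small and $n$ is large, then $g(v_j)\le2\delta$ for $l\le j<n$.*

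If $l<n$, then $v_l\in Z_\varepsilon$, so $U_l\le\|d_l\|^2$. By (7) and Claim 1,

$$\operatorname{dist}(v_j,Z_\varepsilon)\le\sqrt{U_j}+\|d_j\|\le C\sqrt\tau+o(1)\qquad(l\le j<n).$$

The claim follows from the choice of $\varepsilon$ and the Lipschitz continuity of $g$.

**Claim 3.** $\displaystyle\sum_{j=k}^{l-1}\alpha_jg(v_j)\le\delta\,\alpha[k,l)+o(1)$.

On $[k,l)$ we have $\|r_j\|>\varepsilon\lambda_j$. If $\lambda>0$, all large indices are regular, so $\|d_j\|\ge\varepsilon\lambda_j/2$ on $[k,l)$. By Claim 1, $l-k$ is bounded, and Claim 3 follows.

Now let $\lambda=0$. For every $\varepsilon'>0$ and $j\in[k,l)$, Lemma 1 gives

$$\|r_j-d_j\|\le(\varepsilon'/\varepsilon)\|r_j\|+\lambda_jL_{\varepsilon'}\|d_j\|.$$

Hence $\|r_j-d_j\|=o(\|d_j\|)$ uniformly on $[k,l)$. In particular, these indices are regular and $\Lambda_j\ge\lambda_j$. Rule (3) then yields

$$\lambda_{j+1}=\lambda_j+q_j\qquad(k\le j<l).\tag{8}$$

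Fix $\sigma>0$, and let $k'$ be the least index with $\alpha[k,k')\ge\sigma$. The indices below $k'$ contribute at most $C\sigma+o(1)$ to the sum in the claim. Since $\sigma$ is arbitrary, it suffices to treat $[k',l)$ when $k'<l$.

In case (ii), (8) and $(R_{1/2})$ give $\alpha_j/\lambda_j^2\le\alpha_{k'}/q[k,k')^2=o(1)$ on $[k',l)$. Since $\|d_j\|\ge\varepsilon\lambda_j/2$, Claim 1 gives $\alpha[k',l)=o(1)$, as required.

In case (i), $m_j$ tends uniformly on $[k,l)$ to a positive constant, namely $c_1$ or $\lim\vartheta_j$. By Lemma 5(ii), fix $t>0$ such that $\tilde g(x)=\langle\mathcal Fy_t,y_t-x\rangle$ satisfies $|\tilde g(x)-g(x)|\le\delta$ for $\|x\|\le R$. Monotonicity gives $\langle r_j,v_j-y_t\rangle\ge t\lambda_j\tilde g(v_j)$. With $W_j=\|w_j-y_t\|^2$, inequality (5) implies

$$2tm_j\lambda_j\tilde g(v_j)\le W_j-W_{j+1}+C\alpha_j.$$

By (8), the weights $\alpha_j/\lambda_j$ are nonincreasing on $[k,l]$. Multiplying by them and summing gives

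$$2t\sum_{j=k'}^{l-1}m_j\alpha_j\tilde g(v_j)\le\frac{\alpha_{k'}}{q[k,k')}\big(W_{k'}+C\alpha[k,n)\big)=o(1),$$

by $(R_1)$. Thus $\sum_{j=k'}^{l-1}\alpha_j\tilde g(v_j)\le o(1)$, which proves Claim 3.

Claims 2 and 3 give $\sum_{j=k}^{n-1}\alpha_jg(v_j)\le2\delta\tau+o(1)$. This contradicts Claim 1. □

**Remark 2.** If $D$ is $L$-Lipschitz, then $\lambda_k\ge\min\{\lambda_1,s/L\}$, and the proof uses neither $(R_1)$ nor $(R_{1/2})$. The only step that fails for rule (2) is (8), because $\Lambda_j\ge\lambda_j$ does not imply $\Lambda_j\ge\lambda_j+q_j$.

### 3.2. Failure of Rule (2) and Necessity of $(R_1)$

The idea is to make an iterate land almost exactly on $S$. There, any non-Lipschitz behavior can make $\Lambda_k$ as small as we please, after which the upper level pulls the iterates away.

Fix a non-Lipschitz modulus $\omega$. In Sections 3.2 and 3.3 we take $E=0$, $\varrho=1$ and $\phi_k=s_k=0$. Replacing $(D,\lambda_k,q_k)$ by $(D/\mu,\mu\lambda_k,\mu q_k)$ changes neither the iterates nor $(R_\gamma)$. We may therefore assume that

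$$\bar\lambda:=\lambda_1+\sum q_k$$

is as small as needed, and in particular that $\bar\lambda\le s/8$. Both rules give $0<\lambda_k\le\bar\lambda$.

Let $\mathcal H_0$ be a Euclidean space, let $u\in\mathcal H_0$, and let $G:\mathcal H_0\to\mathcal H_0$ be monotone with $G^{-1}(0)=\{0\}$. Put

$$\chi_k=\prod_{j<k}(1-\alpha_j),\qquad\delta_k=\alpha_k^2\chi_k/20.$$

Given any sequence $\{w_k\}\subset\mathcal H_0$, compute $\lambda_k,v_k,z_k$ from it with $D=G$. Call the sequence *admissible* if

$$e_k:=w_{k+1}-(1-\alpha_k)z_k-\alpha_ku\quad\text{satisfies}\quad\|e_k\|\le\delta_k\quad\forall k.$$

A step with $e_k=0$ is called *exact*.

**Lemma 8.** *If $\{w_k\}$ is admissible, then $p_k=(w_k,\chi_k)$ is generated by the algorithm on $\mathcal H_0\times\mathbb R$, with $D(w,\chi)=(Gw,0)$ and an operator $\mathcal F$ having $\eta=0.9$ and $L_1=1.1$. The solution of (1) is $0$.*

**Proof.** Put $f(\chi_k)=e_k/\alpha_k$ and interpolate linearly. Let $f=0$ on $(-\infty,0]$ and $f=f(1)$ on $[1,\infty)$. Since $\chi_k\downarrow0$, $\|f(\chi_k)\|\le\alpha_k\chi_k/20$ and $\chi_k-\chi_{k+1}=\alpha_k\chi_k$, the function $f$ is $\frac1{10}$-Lipschitz. Take

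$$\mathcal F(w,\chi)=(w-u-f(\chi),\ \chi).$$

Step 4 maps $(z_k,\chi_k)$ to $(w_{k+1},\chi_{k+1})$. Also $S=\{0\}\times\mathbb R$, and on this line (1) forces $\chi=0$. □

Put $\psi_0(\xi)=\operatorname{sign}(\xi)\,\omega(|\xi|)$ and

$$\psi(\xi)=\psi_0(\xi)+\sum_{l\ge1}2^{-l}\big(\psi_0(\xi-2^{-l})+\psi_0(2^{-l})\big).$$

This function is nondecreasing, has modulus $\omega$, and vanishes at $0$. Moreover,

$$|\psi(\xi)|\ge\omega(|\xi|),\qquad\psi(2^{-l})-\psi(2^{-l}-h)\ge2^{-l}\omega(h)\quad(h\ge0).\tag{9}$$

We always take $\mathcal H_0=X\times\mathbb R$ and $G(p,\xi)=(Bp,\psi(\xi))$, with $B0=0$.

**Lemma 9.** *Fix $\lambda_k$ and let $w_k=(0,\xi)$. As $\xi\downarrow0$, we have $z_k\to0$ and $\Lambda_k\to0$.*

**Proof.** Both $d_k$ and $r_k$ tend to zero, so $z_k\to0$. For small $\xi$, (9) gives $h:=\|d_k\|=\lambda_k\psi(\xi)\ge2\xi$. The last coordinate of $v_k$ is then at most $-h/2$. Hence $\Lambda_k\le sh/\omega(h/2)\to0$. □

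The next lemma produces the landing. Its constants do not depend on the scale $x_{k_0}$, which is what allows an arbitrary modulus.

**Lemma 10.** *Let $X=\mathbb R\times\mathbb C$ and $u=(1,0)$. Use either rule, with Algorithm 2 or with Algorithm 1 and $c_1+t_j\equiv c\in(0,2)\setminus\{1\}$. For each $\lambda_*>0$ there are $L,R>0$ with the following property.*

*Suppose that $\lambda_{k_0}\ge\lambda_*$ and $\alpha_{k_0}\le\min\{x_{k_0},\frac12\}$. For every large $k$ there are $y_{k_0}$, tending to $0$ as $k\to\infty$, and a monotone $L$-Lipschitz $B:X\to X$ such that:*

(i) *$B=I$ on $\mathbb Ru$, near $0$, and outside the ball of radius $Rx_{k_0}$;*

(ii) *exact steps in $X$ with the operator $B$, started at $w_{k_0}=(x_{k_0},y_{k_0})$, give $w_{k+3}=0$;*

(iii) *the points $w_j,v_j$ with $k_0\le j\le k+2$ are nonzero and lie in that ball.*

**Proof.** We first use $B_0(x,y)=(x,Ke^{i\pi/4}y)$. Asymptotic notation refers to $K\to\infty$. It is uniform in the initial data and in all $k>k_0$ with $\alpha_k,q_{k+1}\le K^{-2}$.

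**Step 1: growth of $y$.** For $w_j=(x_j,y_j)$ and $\zeta_j=\lambda_jKe^{i\pi/4}$,

$$d_j=(\lambda_jx_j,\ \zeta_jy_j),\qquad d_j-r_j=(\lambda_j^2x_j,\ \zeta_j^2y_j).\tag{10}$$

Put $\rho_j=K^2|y_j|/x_j$. Suppose that $\rho_j\le1$, $x_j\ge\alpha_j$ and $\lambda_j\ge\lambda_*$. Then $\|d_j-r_j\|\le\frac s4\|d_j\|$. Hence $\lambda_{j+1}\ge\lambda_j$ and $m_j\in[m_*,3]$, where $m_*$ is $c/3$ or $a$. With $\mu_*=m_*\lambda_*/2$, we obtain

$$\alpha_j\le x_{j+1}\le(1-\mu_*)x_j+\alpha_j\le2x_j,\qquad|y_{j+1}|\asymp K^2|y_j|.$$

For large $K$, this gives $\rho_{j+1}\ge2\rho_j$.

The step is continuous at all such states. Increase the real number $y_{k_0}$ from $0$ until $\max_{k_0\le j\le k}\rho_j$ first equals $1$. Then

$$\rho_k=1,\qquad\rho_{k_0}\le2^{k_0-k},\qquad x_j\le x_{k_0}/\mu_*\quad(k_0\le j\le k+1).$$

**Step 2: one overshoot.** We have $x_{k+1}\le2x_k$ and $|y_{k+1}|\asymp x_k$. By (10), $\Lambda_{k+1}\sim s/K$, so both rules give

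$$\lambda':=\lambda_{k+2}\sim s/K.$$

Write $\zeta=\zeta_{k+1}$ and $Y=y_{k+2}$. The second coordinate of $v_{k+1}$ is asymptotic to $-\zeta y_{k+1}$. In Algorithm 2, $Y\sim\vartheta_{k+1}\zeta^2y_{k+1}$. In Algorithm 1,

$$m_{k+1}\sim-\frac{c}{\sqrt2\,|\zeta|},\qquad Y\sim-\frac c{\sqrt2}e^{i\pi/4}\zeta y_{k+1}.$$

In both cases $Kx_k=O(|Y|)$ and $x_{k+2}=O(x_k)$.

**Step 3: the landing.** Put $w=w_{k+2}$ and

$$e=w+\frac{\alpha_{k+2}}{1-\alpha_{k+2}}u,\qquad d=\beta e+M(0,iY),\qquad v=w-d.$$

Prescribe $Bw=d/\lambda'$ and $Bv=\beta'e/\lambda'$, where $M$ will be a large constant and

$$(\beta,\beta')=\begin{cases}\big(1/c,\ \tfrac s2\operatorname{sign}(c-1)\big)&\text{in Algorithm 1},\\[2pt] \big(1/2,\ 1/\vartheta_{k+2}\big)&\text{in Algorithm 2}.\end{cases}$$

Then $v_{k+2}=v$ and $r_{k+2}=\beta'e$. Since $(0,iY)\perp e$, both algorithms give $z_{k+2}=w-e$. Therefore $w_{k+3}=0$.

**Step 4: verification of (4).** Let $T$ consist of $\mathbb Ru$ and the points in (iii). Put $B=B_0$ on $\mathbb Ru$ and at the earlier points. To $p\in T$ associate the pair formed by the second coordinates of $p$ and of $\lambda'Bp$, both divided by $Y$. For $w$ and $v$ these pairs are

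$$P_2=(1,\ \beta+iM),\qquad P_3=(1-\beta-iM,\ \beta').$$

Every other point gives $P_0+o(1)$, where $P_0=(0,0)$, with one exception. In Algorithm 1, the point $v_{k+1}$ gives $P_1+o(1)$, where $P_1=\big((1-i)/c,\ \sqrt2s/c\big)$.

Let $[P,P']$ be the real inner product of the two entries of $P-P'$. Then

$$[P_0,P_2]=\beta,\qquad[P_0,P_3]=\beta'(1-\beta),\qquad[P_2,P_3]=M^2+\beta(\beta-\beta'),$$

and, in Algorithm 1,

$$[P_1,P_2]=\frac{M+(1-1/c)(1-\sqrt2s)}c,\qquad[P_1,P_3]=\Big(\frac2c-1\Big)\Big(\frac{\sqrt2s}c-\beta'\Big).$$

Fix $M$ so that all these numbers exceed a positive constant.

Let $p\in\{w,v\}$ and let $p'$ be any of the other points. Let $x'$ be the first coordinate of $p'$, except that we put $x'=0$ when $\{p,p'\}=\{w,v\}$. The first coordinates of $w,v,Bw,Bv$ are $O(|Y|)$. Hence, for some $c_0>0$,

$$\langle Bp-Bp',p-p'\rangle\ge\tfrac12x'^2+(c_0K-C)|Y|^2,\qquad\|Bp-Bp'\|^2\le C\big(x'^2+K^2|Y|^2\big).$$

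Now fix $K$ large. The first bound shows that $w,v$ differ from each other and from the other points, so $B$ is well defined. Pairs not involving $w,v$ satisfy (4) with constant $\sqrt2K$. Thus (4) holds on $T$ with a constant $L_0$ independent of $k_0$, $k$ and $x_{k_0}$.

**Step 5: extension.** Choose $R$, with the same independence, so that the points in (iii) and their images have norm at most $Rx_{k_0}/4$. Put $B=I$ outside the ball of radius $Rx_{k_0}$. For $p$ as in (iii) and $p'$ outside this ball,

$$\langle Bp-p',p-p'\rangle\ge\tfrac7{16}\|p'\|^2,\qquad\|Bp-p'\|^2\le\tfrac{25}{16}\|p'\|^2.$$

So (4) holds with $L=2L_0+4$. The finitely many points in (iii) have $Bp\ne0$, so for them this inequality is strict at $p'=0$. It therefore survives setting $B=I$ on a small ball about $0$. Lemma 3 completes the proof. □

**Theorem 2.** *Let $\omega$ be a non-Lipschitz modulus. Fix $\lambda_1>0$, one of the two algorithms, and $\{\alpha_k\},\{q_k\},s,c_1,\{\vartheta_k\}$ as in $(A_4)$–$(A_5)$. Suppose that either*

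(a) *rule (2) is used, or*

(b) *rule (3) is used and $(R_1)$ fails.*

*Then there are a problem in $\mathbb R^5$ satisfying Assumption 1, with $E=0$ and $D$ of modulus $\omega$, and a starting point for which $\{p_k\}$ does not converge. Here $\varrho=1<2\eta/L_1^2$ and $\phi_k=s_k=0$. Also $t_k=0$, except that a positive null sequence $\{t_k\}$ is used in Algorithm 1 when $c_1=1$.*

**Proof.** Take $X=\mathbb R\times\mathbb C$ and $u=(1,0,0)\in\mathcal H_0$. We build $B$, equal to $I$ on the first axis, and an admissible sequence starting at $w_1=u$. The construction proceeds in stages $N=1,2,\dots$. If $c_1=1$, we put $t_j=1/(N+1)$ during stage $N$.

An exact step from $w_j=x_ju$ with $x_j>0$ gives, under both rules,

$$\lambda_{j+1}=\lambda_j+q_j,\qquad x_{j+1}=(1-\alpha_j)(1-\mu_j)x_j+\alpha_j.\tag{11}$$

Here $\mu_j$ is $(c_1+t_j)\lambda_j$ or $\vartheta_j\lambda_j(1-\lambda_j)$.

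**Step 1: landing.** Each stage starts on the positive axis. Let $\lambda_*$ be the step size at its start, and take $L,R$ from Lemma 10. Under (11) we have $x_j\to0$, and $x_j\geq\alpha_j$ after one step. Follow (11) until a time $k_0$ so large that $\alpha_{k_0}\le\frac12$ and $R_N:=Rx_{k_0}$ has these properties:

- $2(L+1)R_N\le2^{-N}\omega(2R_N)$;
- the operators $B_1,\dots,B_{N-1}$ of the earlier stages equal $I$ on the ball of radius $2R_N$;
- this ball contains none of the points in Lemma 10(iii) from earlier stages.

Lemma 10 now gives an operator $B_N$ and a landing at any sufficiently late time $k_1=k+3$ that we choose. Inserting $y_{k_0}$ is admissible when $k_1$ is large. We replace $w_{k_1}=0$ by $(0,0,\xi)$, with $\xi>0$ small.

**Step 2: escape in case (a).** Put $x_j=1-\prod_{l=k_1}^{j-1}(1-\alpha_l)$, and choose $n$ with $x_n\ge\frac12$. Choose $\xi_*=2^{-l}\le\delta_n/2$, and set

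$$w_j=(x_j,0,\xi_*)\quad(k_1<j<n),\qquad w_n=x_nu.$$

Let $\xi\downarrow0$. By Lemma 9 and rule (2), $\lambda_{k_1+1}\to0$. If $\lambda_j\to0$ for some $k_1<j<n$, then $z_j\to w_j$, and (9) gives

$$\lambda_{j+1}\le\Lambda_j\le\frac{s\lambda_j(1+\psi(\xi_*))}{\xi_*\,\omega(\lambda_j\psi(\xi_*))}\to0.$$

By induction this holds for all these $j$. So each error $e_j$ with $k_1\le j<n$ tends to a vector of norm at most $\xi_*$. For small $\xi$ the whole segment is admissible. The stage ends at time $n$.

**Step 3: escape in case (b).** Since $(R_1)$ fails, there are $\sigma,M_0>0$ and pairs $k_1<n$, with $k_1$ arbitrarily large, such that

$$\alpha[k_1,n)\ge\sigma,\qquad q[k_1,n)\le M_0\alpha_n.$$

Land at such a $k_1$. By Lemma 9, choose $\xi$ so small that $\Lambda_{k_1}\le\alpha_n$ and the choice $w_{k_1+1}=\alpha_{k_1}u$ is admissible. Then follow (11) until time $n$, where the stage ends. For $k_1<j\le n$ we have $\lambda_j\le(M_0+1)\alpha_j$. Since $\mu_j\le2\lambda_j$,

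$$x_{j+1}\ge x_j+\alpha_j\big(1-(2M_0+3)x_j\big)\qquad(k_1\le j<n).$$

Hence some $x_j$ with $k_1<j\le n$ is at least $\min\{\sigma/2,\ 1/(4M_0+6)\}$.

**Step 4: assembly.** Put $B=I+\sum_N(B_N-I)$. The increment of $B_N-I$ over a distance $h$ is at most

$$(L+1)\min\{h,2R_N\}\le2^{-N}\omega(h),$$

where $L$ is the constant of stage $N$. So $B$ has modulus $\omega$.

Near every point, each partial sum agrees with $I$ or with one of the $B_N$. A locally monotone map on $X$ is monotone, as one sees along segments. Hence the partial sums and $B$ are monotone. Also $B=I$ on the spheres of radius $\frac32R_N$, and these radii tend to $0$. Monotonicity then forces $B^{-1}(0)=\{0\}$.

By the choice of the radii, $B$ takes the prescribed value at every point used in every stage. The sequence is therefore admissible. It tends to $0$ along the landing times, and in every stage it reaches a fixed positive distance from $0$. Lemma 8 finishes the proof. □

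### 3.3. Necessity of $(R_{1/2})$

When $\vartheta_k$ varies, it can resonate with a rotation. Take $X=\mathbb C$, $Bx=ix$ and $u=(1,0)\in\mathbb C\times\mathbb R$. Exact steps of Algorithm 2 with rule (3), from $w_j=(x_j,0)$, give

$$\lambda_{j+1}=\lambda_j+q_j,\qquad x_{j+1}=(1-\alpha_j)\big(1-\vartheta_j(i\lambda_j+\lambda_j^2)\big)x_j+\alpha_j.\tag{12}$$

For $\vartheta\in[a,b]$ and $0<\lambda\le\bar\lambda$,

$$|1-\vartheta(i\lambda+\lambda^2)|^2\le1-a\lambda^2/2.\tag{13}$$

Assume $a<b$, and write $[1/b,1/a]=[\beta_0-\beta_1,\beta_0+\beta_1]$.

**Lemma 11.** *Let $\bar\lambda$ be small enough in terms of $a$ and $b$. Start (12) from any state at any time, and let $\sigma>0$. For every large $k$, the $\vartheta_j\in[a,b]$ can be chosen so that $x_{k_1}=0$ for some $k_1\ge k$ with $\alpha[k,k_1)\le\sigma$.*

**Proof.** The step sizes in (12) do not depend on the $\vartheta_j$, and they tend to some $\lambda\in(0,\bar\lambda]$.

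**Step 1: a continuous model.** Consider $\dot\Xi=i(1-\vartheta\Xi)$ with $\Xi(0)=1/a$. The constant control $\vartheta=1/\beta$ rotates $\Xi$ clockwise about $\beta$. Half-turns about $\beta_0$ and then $\beta$ translate $\Xi$ by $2(\beta-\beta_0)$.

Write a target $\zeta$ with $|\zeta|\le\beta_0/2$ as $\beta_0+\rho e^{-i\varphi}$, where $\varphi\in(\pi/2,3\pi/2)$. A fixed, sufficiently large number of equal pairs of half-turns moves $1/a$ to $\beta_0+\rho$. A rotation about $\beta_0$ through $\varphi$ then reaches $\zeta$.

The control $\vartheta=a$ leaves $1/a$ fixed. By using it first, we give all these controls one duration, which is a multiple of $\lambda$ and is bounded in terms of $a,b$. The controls depend continuously on $\zeta$ in $L^1$.

**Step 2: a discrete model.** Average the controls over intervals of length $\lambda$, and use the averages in

$$\Xi_{l+1}=\big(1-\vartheta_l(i\lambda+\lambda^2)\big)\Xi_l+i\lambda.\tag{14}$$

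The local error relative to Step 1 is $O(\lambda^2)$. By (13), the final error is at most the initial error plus $C(a,b)\lambda$. For $\vartheta_l=a$, (14) contracts to $1/(a(1-i\lambda))=1/a+O(\lambda)$.

So, given $C_1$, we can prepend enough steps with $\vartheta_l=a$ to obtain the following. There are $J$ and controls $\vartheta_0(\zeta),\dots,\vartheta_{J-1}(\zeta)$, continuous in $\zeta$, such that $|\Xi_J-\zeta|\le\beta_0/4$ whenever $|\Xi_0|\le C_1$.

**Step 3: the true recursion.** Run (12) with $\vartheta_j=a$. By (13), $|x_{j+1}|\le(1-\mu)|x_j|+\alpha_j$ for some $\mu>0$, so $x_j\to0$. Take $C_1=2/\mu$, and let $n$ be least with $\alpha[k,n)\ge\sigma/2$. Then

$$\mu\sum_{j=k}^{n-1}|x_j|\le|x_k|+\alpha[k,n),\qquad\sum_{j=k}^{n-1}(\alpha_j-\alpha_{j+J})\le J\alpha_k.$$

Give index $j$ the weight $\alpha_j$. The indices with $|x_j|>C_1\alpha_j$ carry at most a fraction $\frac12+o(1)$ of the weight of $[k,n)$. Those with $\alpha_{j+J}<(1-\sqrt{\alpha_k})\alpha_j$ carry weight at most $J\sqrt{\alpha_k}$. For large $k$, some $j_0\in[k,n)$ is of neither kind.

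From time $j_0$, apply the controls of Step 2, and put $\Xi_l=i\lambda x_{j_0+l}/\alpha_{j_0}$. Then $|\Xi_0|\le C_1$. As $k\to\infty$, the coefficients of the recursion for $\Xi_l$, $l<J$, tend uniformly to those of (14). Hence $|\Xi_J(\zeta)-\zeta|\le\beta_0/2$ for large $k$.

By Brouwer's theorem, $\zeta\mapsto\zeta-\Xi_J(\zeta)$ has a fixed point in the disc $|\zeta|\le\beta_0/2$. There $\Xi_J=0$, and we take $k_1=j_0+J$. □

**Theorem 3.** *Let $\omega$ be a non-Lipschitz modulus and $0<a<b\le1$. Fix $\lambda_1>0$ and $\{\alpha_k\},\{q_k\},s$ as in $(A_4)$–$(A_5)$, and suppose that $(R_{1/2})$ fails. Then Algorithm 2 with rule (3) fails to converge for some $\{\vartheta_k\}\subset[a,b]$, some starting point, and some problem of dimension at most five. This problem satisfies Assumption 1, with $E=0$ and $D$ of modulus $\omega$.*

**Proof.** By Theorem 2, we may assume that $(R_1)$ holds. There are $\sigma,M_0>0$ and pairs $k<n$, with $k$ arbitrarily large, such that

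$$\alpha[k,n)\ge4\sigma,\qquad q[k,n)\le M_0\sqrt{\alpha_n}.$$

We again build an admissible sequence in stages. Each stage uses one such pair, and $o(1)$ refers to $k\to\infty$ within that stage.

By Lemma 11, land at a time $k_1\ge k$ with $\alpha[k,k_1)\le\sigma$. By Lemma 9, we may take $w_{k_1}=(0,\xi)$ and $w_{k_1+1}=\alpha_{k_1}u$, with $\Lambda_{k_1}\le\sqrt{\alpha_n}$. Continue with exact steps. Then

$$q[k_1,j)\le\lambda_j\le(M_0+1)\sqrt{\alpha_j}\qquad(k_1<j\le n).\tag{15}$$

Let $k_2$ and $k_3$ be least with $\alpha[k_1,k_2)\ge\sigma$ and $\alpha[k_2,k_3)\ge\sigma$. For large $k$ we have $k_3\le n$. By $(R_1)$ and (15), $\alpha_{k_2}/\lambda_{k_2}=o(1)$.

Use $\vartheta_j=a$ on $[k_1,k_2)$. On $[k_2,k_3)$ put

$$\Phi_{k_2}=0,\qquad\vartheta_j=\frac1{\beta_0+\beta_1\cos\Phi_j},\qquad\Phi_{j+1}=\Phi_j+\vartheta_j\lambda_j.$$

Let $\mu_0=\beta_1/(2\beta_0)>0$. The function $(\cos\Phi-\mu_0)(\beta_0+\beta_1\cos\Phi)$ has mean zero, so it has a periodic primitive $H$. Taylor's formula gives

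$$H(\Phi_{j+1})-H(\Phi_j)=\lambda_j(\cos\Phi_j-\mu_0)+O(\lambda_j^2).$$

Multiply by the nonincreasing weights $\alpha_j/\lambda_j$ and sum by parts. Since $H$ is bounded and $\lambda_j=o(1)$,

$$\sum_{j=k_2}^{k_3-1}\alpha_j\cos\Phi_{j+1}=\mu_0\sigma+o(1).$$

By (12) and (15), the numbers $\tilde x_j=e^{i\Phi_j}x_j$ satisfy

$$\big|\tilde x_{j+1}-\tilde x_j-\alpha_je^{i\Phi_{j+1}}\big|\le C\alpha_j|x_j|,$$

where $C$ depends only on $M_0$. Summing and taking real parts, we get

$$\mu_0\sigma+o(1)\le\big(2+C\sigma+o(1)\big)\max_{k_2\le j\le k_3}|x_j|.$$

For large $k$, the maximum thus exceeds a positive constant that does not depend on the stage. End the stage at $k_3$. The sequence tends to $0$ along the landing times, so it does not converge. Apply Lemma 8. □

Together, Theorems 1–3 answer the question of the Introduction.

**Corollary 1.** *Fix $\{\alpha_k\}$ and $\{q_k\}$ as in Assumption 1. Call a method universally convergent if it converges strongly to $p^\star$ for all problems, starting points and remaining parameters allowed by Assumption 1.*

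(i) *With rule (2), neither algorithm is universally convergent.*

(ii) *With rule (3), Algorithm 1 is universally convergent if and only if $(R_1)$ holds. The same is true of Algorithm 2 restricted to convergent $\{\vartheta_k\}$.*

(iii) *With rule (3), Algorithm 2 is universally convergent if and only if $(R_{1/2})$ holds.*

*All three statements remain true if one admits only problems of dimension at most five in which $D$ has one prescribed non-Lipschitz modulus.*

## 4. Applications

In this section $(A_3)$–$(A_5)$ hold, rule (3) is used, and the parameters satisfy (i) or (ii) of Theorem 1.

### 4.1. Application to Bilevel Variational Inequalities

Let $\mathcal K\subset\mathcal H$ be nonempty, closed and convex. If $E$ is its normal cone, then $S$ is the solution set $VI(\mathcal K,D)$ of the variational inequality for $D$ on $\mathcal K$.

**Corollary 2.** *Let $D$ be monotone and uniformly continuous, with $VI(\mathcal K,D)\ne\emptyset$. With $v_k=P_{\mathcal K}(w_k-\lambda_kDw_k)$, the sequence $\{p_k\}$ converges strongly to the solution of the variational inequality for $\mathcal F$ on $VI(\mathcal K,D)$.*

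Each iteration uses one projection and two evaluations of $D$.

### 4.2. Application to Convex Minimization

Take $D=\nabla h$, $E=\partial f$ and $\mathcal F=I$.

**Corollary 3.** *Let $h$ be convex with a uniformly continuous gradient, and let $f$ be proper, convex and lower semicontinuous. If $h+f$ has a minimizer, then $\{p_k\}$ converges strongly to the minimizer of least norm.*

This covers the image restoration model

$$\min_x\ \tfrac1r\|Tx-z\|_r^r+\beta\|x\|_1\qquad(1<r<2,\ \beta>0),$$

where $T$ is a matrix. The gradient of its data term is Hölder continuous but in general not locally Lipschitz. The model treated in [1] is the case $r=2$.

## 5. Conclusions

For nonincreasing $\alpha_k$, the Lipschitz hypothesis in [1] cannot be replaced by any weaker modulus of continuity, whatever summable increments are used. Once the increment is added after the minimum, uniform continuity suffices exactly under $(R_1)$, or under $(R_{1/2})$ when Tseng's relaxations may vary freely.

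The counterexamples are worst-case constructions that depend on the parameter sequences and use a nonlinear $\mathcal F$. We have not determined whether they exist for $\mathcal F=I-u$, or for Algorithm 1 with $c_1+t_k\equiv1$.
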